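# Analyzing Online Prototype Selection Using a Single Swap Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel representations for continual learning rely on a small set of prototypes that is revised as observations arrive. Schlegel et al. (2017) select this set by greedy swaps, and show that its value reaches half of the optimum, less an additive error. In this work, we give a simpler proof of their theorem, with the same constants and the same waiting time. We track a lower estimate of the objective, and show in one inequality that coverage forces a swap while this estimate is below the target. The proof needs no ordering of the prototypes, no auxiliary lemma and no case analysis. The original proof applies the coverage assumption to a stretch of the stream chosen in hindsight. We show that stretches fixed in advance suffice for every failure probability $\delta\le 1/2$, and that some restriction on $\delta$ is then necessary.

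## 1. Introduction

A kernel representation describes an observation by its similarities to a set of prototypes. When the data never stop arriving, only a fixed number $b$ of prototypes can be stored, and the learner must decide at each step whether to replace one. Criteria such as the regularized log-determinant of the kernel matrix make this a problem of monotone submodular maximization. The most direct rule is to accept a replacement whenever it improves the criterion enough.

Such rules were first analyzed offline. Nemhauser et al. (1978) showed that a set which no single swap improves is within a factor $b/(2b-1)$ of the optimum. Gomes & Krause (2010) obtained the ratio $1/2$, up to additive errors, for StreamGreedy, which passes repeatedly over a dataset. One pass is not enough for that algorithm (Badanidiyuru et al., 2014). Schlegel et al. (2017) replaced passes by a coverage time, within which the stream is likely to present a substitute for each optimal point. The resulting guarantee for their algorithm, OnlineGreedy, is their main theorem.

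Their proof, which follows Gomes & Krause, separates runs that keep improving from runs that stall. For a stalled run, it orders the prototypes greedily, proves a lemma that the increments decrease, and carries the errors through a comparison with the optimum. The standard short proof of the offline ratio $1/2$, a result that extends to matroids (Fisher et al., 1978), instead pairs each optimal point with a different prototype. Online, that would require coverage for $b$ different sets. Both arguments bound the objective at the moment of the stall, although with an inexact estimate later swaps can lower it.

In this work, we follow one quantity that never decreases, and exhibit one swap that raises it whenever it is too small. The swap comes from two averaging steps, neither of which is new. Adding the best optimal point is the greedy step of Nemhauser et al. (1978). Removing a point worth at most a $1/b$ fraction of the total is the Min-Swap rule of Dütting et al. (2024). The two steps also appear together in analyses of random swaps (Buchbinder et al., 2014; Mualem & Feldman, 2022). Our contribution is to apply them to a lower estimate of the objective, so that one inequality handles the ratio, the three error terms and all later times. The proof uses no outside result.

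## 2. Using swaps to select prototypes

Let $g$ be a real function on finite subsets of an observation space $\mathcal X$. Let $S^*=\{\mathbf z_1^*,\dots,\mathbf z_b^*\}$ maximize $g$ among sets of at most $b$ points. We write $A+\mathbf x$ for $A\cup\{\mathbf x\}$, and $S-\mathbf z$ for $S$ with the prototype $\mathbf z$ removed.[^1] The algorithm sees a stream $\mathbf x_1,\mathbf x_2,\dots$ and an estimate $\hat g$ of $g$. Ties are broken by a fixed rule.

> **Algorithm 1** OnlineGreedy (Schlegel et al., 2017), with threshold $\epsilon_t>0$
>
> Store the first $b$ observations as $S_b$. At each step $s>b$:
>
> 1. Among the candidates $S_{s-1}-\mathbf z+\mathbf x_s$, for $\mathbf z\in S_{s-1}$, find the candidate $C$ with the largest $\hat g$.
> 2. If $\hat g(C)\ge \hat g(S_{s-1})+\epsilon_t$, *swap*: set $S_s=C$. Otherwise set $S_s=S_{s-1}$.

As in the original, $\epsilon_t$ is a constant, and its subscript is not a time index.

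[^1]: The prototypes occupy $b$ slots, and $S-\mathbf z$ empties one slot. Functions are evaluated on the set of stored points. This matters only if a point is stored twice; the original proof takes for granted that there are always $b$ prototypes.

## 3. Approximation guarantee for OnlineGreedy

In this section, we state the assumptions of Schlegel et al. (2017) and prove their Theorem 1. A *window* is a run of $\rho$ consecutive steps. It *covers* a set $A$ if, for every $\mathbf z^*\in S^*$, it contains an observation $\mathbf x$ with

$$|g(A+\mathbf x)-g(A+\mathbf z^*)|\le\epsilon_r .$$

Otherwise it *misses* $A$.

**Assumption 1** (Submodularity). *The function $g$ is monotone and has diminishing returns: $g(A+\mathbf x)-g(A)\ge g(B+\mathbf x)-g(B)$ whenever $A\subseteq B$.*

**Assumption 2** (Approximation error). *On sets of at most $b$ points, $|\hat g-g|\le\epsilon_f$.*

**Assumption 3** (Coverage time). *For the given $\epsilon_r,\delta>0$, the length $\rho$ is such that a window covers a set of at most $b$ points with probability at least $1-\delta$. The window and the set may depend on the stream.*

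The last sentence is implicit in the original. Its proof applies the assumption to a window in which the algorithm turns out to stall, and to the stalled prototypes with one removed. We apply it once, in the same way. Section 4 treats the reading in which such hindsight is not allowed.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, that $g(\emptyset)\ge0$, and that $g(S^*)$ is finite. With probability at least $1-\delta$, simultaneously for all $t>\rho\, g(S^*)/\epsilon_t$,*

$$g(S_t)\;\ge\;\frac12 g(S^*)-\frac b2(\epsilon_r+2\epsilon_f+\epsilon_t). \tag{1}$$

**Proof:** Write $\theta$ for the right-hand side of (1). Since $g\ge0$, we may assume $\theta>0$. We track $\ell=\hat g-\epsilon_f$, which satisfies $g-2\epsilon_f\le\ell\le g$. After step $b$, the value $\ell(S_s)$ changes only at swaps, and each swap raises it by at least $\epsilon_t$.

Cut the steps after $b$ into consecutive windows, and call a window *idle* if it contains no swap. Since $\ell\le g(S^*)$, there is a first idle window. The *core* $A$ of a window is its starting set $S$ with one prototype removed, chosen to maximize $g(A)$.

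*An idle window that starts with $\ell(S)<\theta$ misses its core.* Put $q=1-1/b$. Add the $b$ prototypes of $S$ to $\emptyset$ one at a time. By diminishing returns, each gains at least $g(S)-g(A)$. The gains total at most $g(S)$, so $g(A)\ge q\,g(S)$.

Now add the points of $S^*$ to $A$ one at a time. The gains total at least $g(S^*)-g(A)$, so some $\mathbf z^*$ gains at least a $1/b$ share of this. It gains no less when added to $A$ alone. Hence

$$g(A+\mathbf z^*)\;\ge\; q\,g(A)+\frac{g(S^*)}{b}\;\ge\; q^2\ell(S)+\frac{g(S^*)}{b}.$$

If the window covers $A$, it contains an $\mathbf x$ with

$$\ell(A+\mathbf x)\;\ge\; g(A+\mathbf z^*)-\epsilon_r-2\epsilon_f\;\ge\; q^2\ell(S)+\frac{2\theta}{b}+\epsilon_t\;>\;\ell(S)+\epsilon_t, \tag{2}$$

where the last step uses $0<1-q^2\le 2/b$ and $\ell(S)<\theta$. In an idle window, $A+\mathbf x$ is a candidate when $\mathbf x$ arrives, so (2) would force a swap. This proves the claim.

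*Counting swaps.* Let $n=\lfloor g(S^*)/\epsilon_t\rfloor-b+1$, so that

$$n\epsilon_t\;>\;g(S^*)-b\epsilon_t\;\ge\;2\theta+2b\epsilon_f\;>\;0. \tag{3}$$

The $n$th window ends at step $T=b+n\rho\le 1+\rho\lfloor g(S^*)/\epsilon_t\rfloor$. Every $t$ in the theorem therefore has $t\ge T$ and $g(S_t)\ge\ell(S_t)\ge\ell(S_T)$. So the theorem can fail only if $\ell(S_T)<\theta$. In that event, since $\ell(S_b)\ge-2\epsilon_f$, the number $m$ of swaps up to step $T$ satisfies

$$m\epsilon_t<\theta+2\epsilon_f, \tag{4}$$

and $m<n$ by (3). The first idle window is then among the first $n$, so it starts below $\theta$ and misses its core. By Assumption 3, this has probability at most $\delta$. ∎

The same proof gives slightly more. Inequality (2) needs only $\ell(S)<2b\theta/(2b-1)$, and the count $m<n$ needs only $\ell(S_T)<2\theta$. We can therefore multiply the right-hand side of (1) by $2b/(2b-1)$, which recovers the offline ratio $b/(2b-1)$.

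## 4. Generalization to conditional coverage

The coverage assumption of Schlegel et al. (2017) can also be read as a statement about one fixed set and the next $\rho$ steps, from an arbitrary starting point. For a Markov chain, that reading gives the following condition.

**Assumption 4** (Conditional coverage time). *For every $s\ge0$ and every set $A$ of at most $b$ points determined by $\mathbf x_1,\dots,\mathbf x_s$, the steps $s+1,\dots,s+\rho$ cover $A$ with probability at least $1-\delta$, conditionally on $\mathbf x_1,\dots,\mathbf x_s$.*

This condition cannot be applied to a window selected for being idle, because missing the core makes a window more likely to be idle. The original proof therefore does not apply under this reading. Ours extends, because (3) has a factor of two to spare. The probability estimate is the classical majority-vote bound of Condorcet's jury theorem, which we prove in place.

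**Theorem 2.** *For $\delta\le1/2$, Theorem 1 holds with Assumption 4 in place of Assumption 3.*

**Proof:** Keep the notation above, and suppose that $\ell(S_T)<\theta$. Then more than half of the first $n$ windows miss their cores:

- If $b\ge2$, then (3) and (4) give $m<n/2$. More than half of the windows are idle, and each of these misses its core.
- If $b=1$, every core is empty, and $\{\mathbf x\}$ is a candidate whenever $\mathbf x$ arrives. In a window that covers $\emptyset$, (2) gives $\ell(\{\mathbf x\})\ge2\theta+\epsilon_t$. Whether or not $\mathbf x$ is accepted, we would have $\ell(S_T)\ge2\theta$. So all $n$ windows miss.

The core of window $j$ is determined before the window begins, so it is missed with conditional probability $p_j\le\delta$. Mark the window if it misses. If it does not, mark it with probability $(\delta-p_j)/(1-p_j)$, using fresh randomness. Given the past, each window is marked with probability exactly $\delta$, so the marks are independent.

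By complementation, at most $2^{n-1}$ patterns of marks have more than $n/2$ marks. Since $\delta\le1-\delta$, each has probability at most $\delta^{(n+1)/2}(1-\delta)^{(n-1)/2}$. Therefore

$$\Pr\big[\ell(S_T)<\theta\big]\;\le\;\delta\,\big(4\delta(1-\delta)\big)^{(n-1)/2}\;\le\;\delta. \qquad ∎$$

For $1/2<\delta<1$, choose $k$ with $\delta^k\le1/2$. A set chosen in advance is missed by $k$ consecutive windows with conditional probability at most $\delta^k$. Thus $k\rho$ is also a valid coverage time, and Theorem 2 applies to it with failure probability $\delta^k\le\delta$.

So for every $\delta$, the guarantee holds for a suitable coverage time. Under Assumption 4, it cannot hold for every $\delta$ and every valid coverage time: Appendix A gives a counterexample with $\delta$ close to one. We do not determine the largest $\delta$ for which Theorem 2 remains true.

## 5. Conclusion

We derived the guarantee for OnlineGreedy from one swap inequality and a count of swaps. Tracking a lower estimate of the objective makes the bound persist at all later times, with no loss in the constants. The same inequality gives the guarantee under conditional coverage for $\delta\le1/2$, where the failure probability in fact decays exponentially in the number of windows if $\delta<1/2$.

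## A. Counterexample for small coverage probability

In this section, we show that Theorem 2 needs a restriction on $\delta$. We adapt the example of Badanidiyuru et al. (2014) against one pass of StreamGreedy, and make passes rare.

**Proposition 3.** *For $\delta=1-10^{-6}$, there is a finite Markov chain satisfying Assumptions 1, 2 and 4 for which the conclusion of Theorem 1 is false.*

**Proof:** Take a $3\times3$ grid whose cells weigh $4$, $5$ and $6$ in rows $1$, $2$ and $3$. The observations are the nine cells $c_{ij}$, the three whole rows $r_i$, and three blanks $o_i$ that contain no cell. Let $g(S)$ be the total weight of the cells contained in members of $S$. This function is monotone and submodular.

Set $\hat g=g$, $\epsilon_f=0$, $b=3$ and $\epsilon_r=\epsilon_t=1$. Then $S^*=\{r_1,r_2,r_3\}$ and $g(S^*)=45$, and the right-hand side of (1) is $19.5$.

The chain starts at $o_1$ and moves around the cycle

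$$o_1,\,o_2,\,o_3,\;c_{11},\,c_{12},\,c_{13},\,r_1,\;c_{21},\,c_{22},\,c_{23},\,r_2,\;c_{31},\,c_{32},\,c_{33},\,r_3 .$$

Every move is certain, except that the chain leaves $o_3$ with probability $p=10^{-6}$ and otherwise stays there. After any history, the next $15$ steps include all of $S^*$ with probability at least $p$. So Assumption 4 holds with $\rho=15$ and $\delta=1-p$.

On the first trip around the cycle, each cell replaces a blank or a lighter cell. Each row arrives when its own three cells are stored, gains nothing, and is rejected. Blanks arriving after step $3$ are also rejected. Hence $g(S_s)\le18$ until the chain leaves $o_3$ for a second time.

Now take $t=676>\rho\,g(S^*)/\epsilon_t$. For (1) to hold at this step, two of the first $675$ transitions must be departures from $o_3$. This has probability at most $\binom{675}{2}p^2<p=1-\delta$. ∎
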